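# A Short Proof of the Optimality of Mallows Model Averaging

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives a short proof of the theorem of Hansen (2007) that Mallows model averaging asymptotically attains the smallest squared error among weights that are multiples of $1/N$. The setting is Hansen's: a random sample, nested least-squares models, homoskedastic errors, and a minimal risk $\xi_n$ that diverges. The number of models is unrestricted. An algebraic inequality reduces the problem from weight vectors to individual models, and these are handled with the variance formula for a quadratic form. The argument needs only a bounded conditional fourth moment, in place of a moment of order $4(N+1)$. It also allows $N$ to grow, provided that $N^4/\xi_n\to_p 0$.

## 1 Introduction

This paper gives an elementary proof of Theorem 1 of Hansen (2007). That theorem concerns averages of nested least-squares estimates, with weights restricted to multiples of $1/N$. It states that if the errors are homoskedastic with a bounded conditional moment of order $4(N+1)$, and the minimal risk diverges, then minimizing the criterion of Mallows (1973) is asymptotically as good as minimizing the unobserved squared error.

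The result has its roots in the theory of model selection developed by Shibata (1981) and Li (1987). Hansen treats each weight vector as a separate estimator and applies Li's Theorem 2.1, which rests on the moment inequalities of Whittle (1960) and a union bound over all the estimators. To verify Li's conditions he computes the risk of every weight vector, enumerates the weight set, and bounds an $N$-fold series. The union bound over this set is what makes the moment condition depend on $N$. Hansen and Racine (2012) use the same weight set for jackknife averaging, and Cheng, Ing and Yu (2015) study a related restricted set with time series errors.

A second literature allows continuous weights under other assumptions. Wan, Zhang and Zou (2010) and Zhang (2021) impose conditions that limit the collection of models relative to the minimal risk. Peng (2025) obtains risk bounds under fourth moments, with remainders that depend on the number of models. Peng, Li and Yang (2025) and Peng (2026) obtain oracle inequalities for sub-Gaussian errors. These results do not contain Hansen's theorem, which assumes finitely many moments and leaves the number of models free. We are not aware of an earlier proof of that theorem that avoids the union bound over weight vectors.

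Our main observation is that this union bound is unnecessary. A multiple of $1/N$ in $[0,1]$ satisfies $w^2\ge w/N$. As a result, the squared error of a model average is bounded below by about $1/N$ times the weighted mean of the risks of its component models. The error in the Mallows criterion is linear in the weights, so it is bounded above by a small multiple of the same weighted mean. A single random variable, involving neither the weights nor $N$, controls both bounds. The resulting proof uses neither Li's theorem nor Whittle's inequalities, and it never counts weight vectors.

Several ingredients are borrowed. The comparison of criterion and loss in the last step is the standard one of Shibata and Li, and the fourth-power bound for the linear term follows Li. Our identities (10) and (13) correspond to Hansen's Lemma 2 and to the proof of his Lemma 3. Wan, Zhang and Zou use linearity in the weights to pass to individual models. They compare each error with the minimal risk, whereas we compare it with the risk of its own model. Applying a variance bound along the perfect squares is the device of Rajchman (1932), and filling the gaps by monotonicity is as in Etemadi (1981). For model selection ($N=1$), Mallows-type criteria were studied under weak moment conditions by Polyak and Tsybakov (1990) and Baraud (2000), and we claim no priority for that case.

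Our result shares the limitations of the original. The models must be nested and the errors homoskedastic. The benchmark is the best weight vector in the discrete set, and we make no claim about minimization over the whole simplex.

Section 2 describes the estimator. Section 3 states two lemmas on its squared error, and Section 4 states the optimality theorems. The Appendix contains complete proofs.

## 2 Model Average Estimator

The observations $(y_i,x_i)$, $i=1,\dots,n$, are independent and identically distributed, with $y_i$ scalar and $x_i=(x_{1i},x_{2i},\dots)$. They satisfy

$$y_i=\mu_i+e_i,\qquad E(e_i\mid x_i)=0,\qquad E(e_i^2\mid x_i)=\sigma^2, \tag{1}$$

where $\mu_i$ is a function of $x_i$. Hansen takes $\mu_i=\sum_j\theta_jx_{ji}$, but this form will play no role. We assume $\sigma^2>0$. (If $\sigma^2=0$, the Mallows criterion equals the squared error and the theorem is trivial.) Write $Y$, $\mu$ and $e$ for the corresponding $n\times1$ vectors, and $X=\{x_1,\dots,x_n\}$.

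There are $M=M_n$ models, of sizes $0\le k_1<\dots<k_M$. Let $X_m$ be the $n\times k_m$ matrix of the first $k_m$ regressors, and assume that $X_M$ has full column rank. Let $P_m$ be the orthogonal projection onto the columns of $X_m$. Because the models are nested,

$$P_lP_m=P_mP_l=P_l\qquad\text{for } l\le m. \tag{2}$$

Let $\mathcal H_n$ be the set of vectors $W=(w_1,\dots,w_M)'$ with nonnegative entries summing to one. For a positive integer $N$, let $\mathcal H_n(N)$ consist of those $W\in\mathcal H_n$ whose entries are multiples of $1/N$. The model average estimate of $\mu$ is

$$\hat\mu(W)=\sum_{m=1}^M w_mP_mY .$$

## 3 Squared Error

The squared error, the conditional risk and the minimal risk are

$$L_n(W)=\|\hat\mu(W)-\mu\|^2,\qquad R_n(W)=E(L_n(W)\mid X),\qquad \xi_n=\inf_{W\in\mathcal H_n}R_n(W).$$

We will need the risk only for individual models. Put $b_m=(I-P_m)\mu$. The estimation error of model $m$ is $P_me-b_m$, whose two terms are orthogonal, so its risk is

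$$r_m=\|b_m\|^2+\sigma^2k_m\ \ge\ \xi_n . \tag{3}$$

Write $r(W)=\sum_m w_mr_m$ for the weighted mean of these risks. Define

$$u_m=e'b_m,\qquad v_m=e'P_me-\sigma^2k_m,\qquad \delta_n=\max_{m\le M}\frac{|u_m|+|v_m|}{r_m},$$

with the convention that $\delta_n=\infty$ if $\xi_n=0$.

Our first lemma is purely algebraic.

**Lemma 1.** *If $\xi_n>0$, then for every $W\in\mathcal H_n(N)$,*

$$L_n(W)\ \ge\ \Big(\frac1N-2\delta_n\Big)\,r(W). \tag{4}$$

The second lemma shows that $\delta_n$ is small when $\xi_n$ is large, however many models there are. Its moment condition is

$$E(e_i^4\mid x_i)\le\kappa<\infty . \tag{5}$$

**Lemma 2.** *Under (1) and (5), on the event $\xi_n\ge\sigma^2$,*

$$E(\delta_n\mid X)\ \le\ 15\Big(\frac{\kappa}{\sigma^4}\Big)^{1/2}\Big(\frac{\sigma^2}{\xi_n}\Big)^{1/4}. \tag{6}$$

## 4 Mallows' Criterion

The Mallows criterion is

$$C_n(W)=\|Y-\hat\mu(W)\|^2+2\sigma^2\sum_{m=1}^M w_mk_m . \tag{7}$$

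Let $\hat W_N$ be any minimizer of $C_n(W)$ over $\mathcal H_n(N)$.

**Theorem 1.** *In the setting of Section 2, assume (5). If $N$ is fixed and $\xi_n\to\infty$ almost surely, then*

$$\frac{L_n(\hat W_N)}{\inf_{W\in\mathcal H_n(N)}L_n(W)}\to_p1. \tag{8}$$

*More generally, (8) holds for any nonrandom sequence $N=N_n$ such that $N^4/\xi_n\to_p0$.*

Hansen assumes that $E(|e_i|^{4(N+1)}\mid x_i)$ is bounded, which implies (5) by Jensen's inequality. Theorem 1 therefore contains his result in full. In particular, $M$ may be fixed or may diverge at any rate compatible with the rank condition.

The proof shows that whenever $4N\delta_n<1$, the denominator in (8) is positive and

$$1\ \le\ \frac{L_n(\hat W_N)}{\inf_{W\in\mathcal H_n(N)}L_n(W)}\ \le\ \frac1{1-4N\delta_n}. \tag{9}$$

Together with (6), this is a finite-sample version of the theorem.

Hansen remarks that $\sigma^2$ may be replaced by a consistent estimate. The same argument covers this case.

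**Theorem 2.** *Under the assumptions of Theorem 1, (8) continues to hold when $\sigma^2$ in (7) is replaced by an estimate $\hat\sigma^2$ such that $N(\hat\sigma^2-\sigma^2)\to_p0$. For fixed $N$, any consistent estimate suffices.*

## 5 Appendix

**Proof of Lemma 1.** Let $d_m=P_me-b_m$, so that $\hat\mu(W)-\mu=\sum_m w_md_m$. For $l\le m$, (2) gives $P_lb_m=0$, $P_mb_l=b_l-b_m$ and $b_l'b_m=\|b_m\|^2$. Hence

$$d_l'd_m=\big(\sigma^2k_l+\|b_m\|^2\big)+\big(v_l-u_l+u_m\big). \tag{10}$$

The first bracket is nonnegative, and equals $r_m$ when $l=m$. The second is at most $\delta_n(r_l+r_m)$ in absolute value. Therefore

$$L_n(W)=\sum_{l,m}w_lw_m\,d_l'd_m\ \ge\ \sum_m w_m^2r_m-2\delta_n\,r(W).$$

Each $w_m$ is either zero or at least $1/N$, so $w_m^2\ge w_m/N$, and (4) follows. ∎

**Proof of Lemma 2.** Dividing $Y$ by $\sigma$ leaves $\delta_n$ and the right side of (6) unchanged, so we may take $\sigma^2=1$. Then $\kappa\ge1$ and $\xi_n\ge1$, and (3) gives $r_m\ge\max(k_m,\xi_n)$. All moments in this proof are conditional on $X$. Given $X$ the errors are independent, so for any symmetric matrix $A$ determined by $X$ we have $E(e'Ae)=\operatorname{tr}A$ and

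$$\operatorname{var}(e'Ae)=\sum_iA_{ii}^2\operatorname{var}(e_i^2)+2\sum_{i\ne j}A_{ij}^2\ \le\ 2\kappa\operatorname{tr}(A^2). \tag{11}$$

First consider $u_m$. Taking $A=b_mb_m'$ gives $Eu_m^4\le3\kappa\|b_m\|^4\le3\kappa r_m^2$. The $k_m$ are distinct nonnegative integers and $r_m\ge(k_m+\xi_n)/2$, so

$$E\max_m\frac{u_m^4}{r_m^4}\ \le\ \sum_m\frac{3\kappa}{r_m^2}\ \le\ \sum_{k=0}^\infty\frac{12\kappa}{(k+\xi_n)^2}\ \le\ \frac{24\kappa}{\xi_n}.$$

Next consider $v_m$. For $k\ge1$, let $Q_k$ be the orthogonal projection onto the first $\min(k,k_M)$ columns of $X_M$, and put

$$S_k=e'Q_ke-\operatorname{tr}Q_k,\qquad D=\sup_{j\ge1}\frac{|S_{j^2}|}{j^2+\xi_n}.$$

By (11), $ES_k^2\le2\kappa k$. Thus

$$ED^2\ \le\ \sum_{j=1}^\infty\frac{2\kappa j^2}{(j^2+\xi_n)^2}\ \le\ \int_0^\infty\frac{2\kappa\,dt}{t^2+\xi_n}\ =\ \frac{\pi\kappa}{\sqrt{\xi_n}} .$$

If $k_m=0$ then $v_m=0$. Otherwise $v_m=S_{k_m}$, and we choose $j\ge1$ with $j^2\le k_m<(j+1)^2$. Both $e'Q_ke$ and $\operatorname{tr}Q_k$ are nondecreasing in $k$, and the trace rises by at most $2j+1$ between $k=j^2$ and $k=(j+1)^2$. It follows that

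$$S_{j^2}-(2j+1)\ \le\ v_m\ \le\ S_{(j+1)^2}+(2j+1). \tag{12}$$

Since $(j+1)^2+\xi_n\le4k_m+\xi_n\le5r_m$ and $2j+1\le3\sqrt{r_m}$, (12) implies $|v_m|/r_m\le5D+3\xi_n^{-1/2}$ for every $m$.

Combining the two parts by Jensen's inequality,

$$E\delta_n\ \le\ (24\kappa)^{1/4}\xi_n^{-1/4}+5(\pi\kappa)^{1/2}\xi_n^{-1/4}+3\xi_n^{-1/2}\ \le\ 15\,\kappa^{1/2}\xi_n^{-1/4}.\qquad ∎$$

**Proof of Theorem 1.** With $d_m$ as above, $Y-\hat\mu(W)=e-\sum_m w_md_m$ and $e'd_m=\sigma^2k_m+v_m-u_m$. Expanding the square in (7) gives

$$C_n(W)-e'e-L_n(W)=2\sum_m w_m(u_m-v_m). \tag{13}$$

Suppose that $4N\delta_n<1$, and put $\eta=2N\delta_n/(1-2N\delta_n)<1$. By (13) and Lemma 1, every $W\in\mathcal H_n(N)$ satisfies $L_n(W)>0$ and

$$|C_n(W)-e'e-L_n(W)|\ \le\ 2\delta_n\,r(W)\ \le\ \eta\,L_n(W). \tag{14}$$

Hence, for every such $W$,

$$(1-\eta)L_n(\hat W_N)\ \le\ C_n(\hat W_N)-e'e\ \le\ C_n(W)-e'e\ \le\ (1+\eta)L_n(W).$$

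Since $(1+\eta)/(1-\eta)=1/(1-4N\delta_n)$, this proves (9).

It remains to show that $N\delta_n\to_p0$. In both cases of the theorem, $N^4/\xi_n\to_p0$. By Lemma 2 and the conditional Markov inequality, for each $\varepsilon>0$,

$$P(N\delta_n>\varepsilon)\ \le\ P(\xi_n<\sigma^2)+E\min\Big\{1,\ \frac{15\,\kappa^{1/2}}{\varepsilon\,\sigma^{3/2}}\Big(\frac{N^4}{\xi_n}\Big)^{1/4}\Big\}.$$

The first term tends to zero because $N\ge1$, and the second by bounded convergence. Now (8) follows from (9). ∎

**Proof of Theorem 2.** Using $\hat\sigma^2$ adds $2(\hat\sigma^2-\sigma^2)\sum_m w_mk_m$ to the right side of (13). By (3), this term is at most $2|\hat\sigma^2/\sigma^2-1|\,r(W)$ in absolute value. Thus (4), (14) and (9) hold with $\delta_n$ replaced throughout by $\delta_n^*=\delta_n+|\hat\sigma^2/\sigma^2-1|$. Since $N\delta_n^*\to_p0$, (8) follows. ∎
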